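\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\pass}{\mathrm{pass}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Fid}{Fid}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{Security of BB84 with Undisclosed Bases\\ at Error Rates up to 24.6\%}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
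We prove that the states and measurements of the BB84 protocol yield a key
of linear length, exponentially secure against all attacks on the channel,
for every allowed error rate up to $24.6\%$. We assume ideal qubit devices
and an authenticated two-way classical channel. Only the classical
processing is changed: the bases of the qubits that form the key are never
announced. With announced bases the threshold is known to be exactly $20\%$,
and no processing can tolerate $25\%$. Our key rate is positive, but we give
no explicit lower bound on it.
\end{abstract}

\section{Introduction}

In the quantum key distribution protocol of Bennett and
Brassard~\cite{BB84}, Alice sends qubits in the states
$\ket0,\ket1,\ket+,\ket-$, and Bob measures each of them in the $z$ basis or
the $x$ basis. They estimate the error rate on a sample. If it is at most an
allowed value $p_a$, they try to extract a secret key by public discussion.
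This paper is about how large $p_a$ can be.

The eavesdropper, Eve, performs a \emph{collective attack} if she treats all
qubits independently and identically, keeping her probes for a final joint
measurement. In a \emph{joint attack} she is unrestricted. Biham, Boyer,
Boykin, Mor and Roychowdhury~\cite{BBBMR} proved that, under any joint
attack, it is exponentially unlikely that the test is passed while Eve has
more than exponentially little information. With suitable codes their theorem
applies for $p_a<7.56\%$, as does that of Mayers~\cite{Mayers}. Shor and
Preskill~\cite{SP} reached $11\%$, and local preprocessing gives $12.4\%$ and
$12.9\%$~\cite{KGR,SRS}. With two-way discussion, Gottesman and Lo~\cite{GL}
reached $18.9\%$ and Chau~\cite{Chau} reached $20\%$; see also~\cite{BA}. At
$25\%$ the data can come from an intercept-resend attack, and then no key
exists~\cite{CLL}.

Chau's value was recently shown to be optimal when the bases are announced.
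Sun, Bhatti and Elkouss~\cite{SBE} found a converse for the six-state
protocol. The converse for BB84 is proved by Mishra and
Senthilkumar~\cite{MS}, in a revised version of~\cite{SBE}, and by Shi, Ling,
Gu, Du and Ma~\cite{Shi}. The published methods that we know to work between
$20\%$ and $25\%$ change the quantum part of the protocol. They apply
entangling operations at both ends~\cite{BDSW,Shi}, or they read the key in
the $y$ basis at both ends~\cite{SunY}.

We keep the quantum part as it is and prove the security criterion
of~\cite{BBBMR}, as well as the stronger trace-distance criterion, for every
$p_a\le24.6\%$. The converses do not apply because Alice and Bob keep their
bases secret outside the test sample. Against the particular collective
attack used in those converses, we obtain a key at every error rate below
$25\%$. Against general attacks, the interval between $24.6\%$ and $25\%$
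remains open.

Our assumptions are the usual ones for the theoretical protocol. Alice's
source and Bob's measurements are ideal and act on qubits, both parties have
private randomness, Eve has no access to their laboratories, and the
classical channel is authenticated. The block lengths in our protocol come
from limiting arguments, and we make no claim that it is practical.

The proof runs as follows. Long blocks of BB84 data can imitate a model in
which Alice and Bob hold real numbers and Eve holds a coherent state. In this
model, post-selecting with a weight that grows fast enough defeats every
observable of Eve, by a form of Hardy's uncertainty principle~\cite{Hardy}.
Such a weight has infinite mass and must be cut off. The main step is a
cut-off that hides the signal from Eve and preserves the correlation between
Alice and Bob. We build it from sums of random signs on many different
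scales. The weight is shifted by these sums, and the signal is shifted by $i$
times the same sums.

Several ingredients are due to others. Protocols without basis announcement
have been studied for their behavior with multi-photon
pulses~\cite{GG,WCL}. Advantage distillation is due to Maurer~\cite{Maurer},
its form with general sets of strings is studied in~\cite{GGK}, and our
fidelity condition is a variant of that of Tan, Lim and Renner~\cite{TLR}.
The limit from qubits to coherent states is standard; see, e.g.,~\cite{GK}.
We measure Eve's information by the quantum Fisher information~\cite{BC},
expressed through the first two moments of her observables; such moments are
used for converses in~\cite{SBE,Hirche}. The analytic tools are Hirschman's
inequality~\cite{Hirschman}, applied as in Stein's interpolation
theorem~\cite{Stein}, and Bargmann's representation by entire
functions~\cite{Bargmann}. Joint attacks are reduced to collective ones by
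the theorem of Christandl, K\"onig and Renner~\cite{CKR}.

Section~\ref{sec:notation} describes the protocol and states the results.
Section~\ref{sec:attack} symmetrizes Eve's attack and passes to the
coherent-state model. Section~\ref{sec:info} contains the main construction,
and Section~\ref{sec:complete} derives the security theorem from it. Three
technical proofs are given in the appendix.

\section{The Protocol, the Security Criteria, and the Main Results}
\label{sec:notation}

\subsection{BB84 with undisclosed bases}

Let $\mathcal A=\{0,1,+,-\}$. A \emph{label} $a\in\mathcal A$ specifies both
a basis and a bit. For $a\in\mathcal A^n$, let $P_a$ be the projector onto
$\ket{a_1}\cdots\ket{a_n}$. Let $\mathcal G$ be the finite group generated by
the Pauli matrix $\mathsf Z$ and the Hadamard matrix. It permutes the four
states up to sign, so it acts on $\mathcal A$.

A \emph{rule} of length $n$ is a pair of functions
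$f_0,f_1:\mathcal A^n\to[0,1]$ with $f_0+f_1\le1$. To apply it to a block $a$
is to choose privately the bit $k$ with probability $f_k(a)$, and to reject
with the remaining probability.

Put $Q_0=0.246$. The parameters of the protocol are a finite list of rules,
with lengths $n_i$, a number $r_i>0$ for each rule, a rate $R>0$, and the
allowed error rate $p_a\le Q_0$. The protocol uses $2N$ qubits. We write
$m=\lfloor N/\sum_in_i\rfloor$ and $\ell=\lfloor RN\rfloor$.

\medskip\noindent I. Creating and testing the raw data:
\begin{enumerate}
\item Alice sends $2N$ qubits with independent uniform labels. Bob measures
each in a uniformly random basis, $z$ or $x$, and records the label of his
outcome. He announces that he has finished.
\item Alice announces a uniformly random permutation of the positions and an
independent uniform element of $\mathcal G$ for each position. Both parties
reorder and relabel their records accordingly.
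\item They publish their first $N$ labels. Let $\hat Q$ be $2/N$ times the
number of these positions at which the two labels are orthogonal. (The factor
$2$ accounts for the bases agreeing half of the time.) The test is passed if
$\hat Q\le p_a$. Otherwise they abort.
\end{enumerate}
II. Creating the final key:
\begin{enumerate}
\item Alice privately replaces each of her other $N$ labels by the orthogonal
one, independently with probability $r$, where
$(1-2r)(1-2\hat Q)=1-2Q_0$.
\item For each $i$ they take $m$ fresh blocks of length $n_i$. Each party
applies rule $i$ to each block and announces whether it rejected. If either
rejected, both set their bit for that block to $0$.
\item For each $i$, Alice announces $\lceil mr_i\rceil$ uniformly random
parity checks of her $m$ bits, with their values. Bob uses them to guess her
bits, as specified in the proof of Lemma~\ref{lem:collective}.
\item Using two public uniformly random binary matrices, they hash the
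concatenation of these strings first to $2\ell$ bits and then to $\ell$ bits.
The results are their keys.
\end{enumerate}

\subsection{Eavesdropping}

Alice could prepare each qubit by measuring half of
$\ket{\Phi^+}=(\ket{00}+\ket{11})/\sqrt2$ with the POVM
$\{P_a/2\}_{a\in\mathcal A}$. Bob uses the same POVM. We therefore let Eve
prepare an arbitrary state of $2N$ qubit pairs and her own system. This
includes every joint attack on the channel. In a collective attack the state
is $\ket\psi^{\otimes 2N}$, where $\ket\psi$ purifies a two-qubit state. Eve
also hears all announcements.

\subsection{Security and reliability}

Let $\omega_{K_AK_BE}$ be the state of the two keys and of everything Eve
holds, restricted to the event that the test is passed. Its trace is
$P[\pass]$. The \emph{error} of the protocol under the attack is
\begin{equation}\label{eq:d}
d=\frac12\Big\|\omega_{K_AK_BE}
 -2^{-\ell}\sum_{k}\proj{k,k}\otimes\omega_E\Big\|_1 .
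\end{equation}
In particular, the probability that the test is passed and the keys differ is
at most $d$.

To state the criterion of~\cite{BBBMR}, let Eve finally measure her system in
any way. Let $I_{Eve}$ be the mutual information between her outcome and
Alice's key, given the value of the public transcript. It is a random
variable, since the transcript is random. The criterion asks that the event
``the test is passed and $I_{Eve}$ is not exponentially small'' have
exponentially small probability. Entropies are in bits, and $h$ is the binary
entropy.

\subsection{The main results}

\begin{theorem}\label{thm:main}
There are rules, numbers $r_i$, and constants $R,A,\beta>0$ with the
following property. For every $p_a\le0.246$, every $N$ and every joint
attack, the protocol above, whose key has $\lfloor RN\rfloor$ bits, satisfies
\begin{equation}\label{eq:main}
d\le Ae^{-\beta N}\qquad\text{and}\qquad
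P\big[\pass\wedge(I_{Eve}\ge Ae^{-\beta N})\big]\le Ae^{-\beta N}.
\end{equation}
If the qubits pass independently through one qubit channel whose error rate,
averaged over the two bases, is $Q<p_a$, then the protocol aborts with
probability at most $e^{-N(p_a-Q)^2/2}$.
\end{theorem}

Write $\Phi^\pm,\Psi^\pm$ for the Bell projectors, and put
\begin{equation}\label{eq:rho}
\rho_{Q,t}=(1-2Q+t)\Phi^++(Q-t)(\Phi^-+\Psi^+)+t\Psi^- .
\end{equation}
This state has error rate $Q$ in both bases. The converses
of~\cite{SBE,MS,Shi} show that $\rho_{Q,0}$ gives no key for $Q\ge1/5$ if the
bases are announced.

\begin{theorem}\label{thm:special}
Let $0<Q<1/4$, and suppose that Eve is known to perform the collective attack
in which she purifies $\rho_{Q,0}$. Then steps II.2--II.4, with parameters
depending on $Q$, give a key of positive rate with exponentially small error.
\end{theorem}

The value $1/4$ here is optimal, because $\rho_{1/4,0}$ is separable.

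\section{Eve's Attack}\label{sec:attack}

\subsection{Symmetrizing a collective attack}

The following is the usual twirling argument~\cite{BDSW}.

\begin{lemma}\label{lem:twirl}
Under a collective attack, the labels after step I.2 are the outcomes of
measuring independent copies of some $\rho_{Q,t}$, and $\E\hat Q=Q$. Given
test data that pass, the labels after step II.1 are the outcomes of measuring
independent copies of some $\rho_{Q',t'}$ with $|Q'-Q_0|\le|Q-\hat Q|$. Eve's
side information on each copy can be produced from a purification of it.
\end{lemma}

\begin{proof}
The permutation only reorders Eve's probes. Relabeling by $g\in\mathcal G$ is
the same as applying $g\otimes g$ before measuring. The group contains the
Pauli matrices up to phases, so the averaged state is Bell-diagonal. The
Hadamard matrix exchanges $\Phi^-$ and $\Psi^+$, so the state has the
form~\eqref{eq:rho}. Two labels are then orthogonal with probability $Q/2$.

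The test data are independent of the other positions. Step II.1 amounts to
applying $\mathsf{XZ}$ to Alice's qubit with probability $r$. This preserves
the form~\eqref{eq:rho} and gives $1-2Q'=(1-2r)(1-2Q)$, that is,
$Q'-Q_0=(1-2r)(Q-\hat Q)$. Eve's probe together with the announced $g$
extends $\rho_{Q',t'}$, and any extension is obtained from a purification by
a channel.
\end{proof}

The distribution of the labels depends on $Q$ but not on $t$. Thus $t$ cannot
be estimated, and we must deal with all its values. For $0<Q<1/2$ every pair
of labels has positive probability.

\subsection{Eve's state after filtering}

A \emph{filter} on $n$ qubits is an operator $F=\sum_af(a)P_a$ with $f\ge0$.
Up to a positive factor, it is the POVM element of an event that one party
can decide from its labels and private coins. Let $\rho=\rho_{Q,t}$. If
Alice's event is $F$ and Bob's is $G$, Eve's unnormalized state in the
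standard purification is
\[
\sigma_\rho(F,G)=\sqrt{\rho^{\otimes n}}\,(F\otimes G)\sqrt{\rho^{\otimes n}} .
\]
No transpose is needed, as these matrices are real and symmetric. We use the
fidelity $\Fid(\sigma,\sigma')=\|\sqrt\sigma\sqrt{\sigma'}\|_1$ also for
unnormalized positive operators. It is continuous in trace norm,
multiplicative on tensor products, and does not decrease under a partial
trace.

\begin{definition}
For filters $F_+,F_-$, put $\sigma_{ab}=\sigma_\rho(F_a,F_b)$ and
$p_{ab}=\Tr\sigma_{ab}$, where $a,b$ are signs. Note that $p_{+-}=p_{-+}$. The
pair is \emph{good} for $\rho$ if
\begin{equation}\label{eq:good}
\Fid(\sigma_{++},\sigma_{--})^2>p_{+-}\sqrt{p_{++}p_{--}} .
\end{equation}
\end{definition}

Section~\ref{sec:complete} turns good pairs into a key. Our task until then
is to find them.

\subsection{A model with coherent states}

Fix $\theta=(\theta_1,\theta_2)$ with positive entries. For $z\in\C^2$ define
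$e_z\in L^2(\R^2)$ by
\[
e_z(q)=\prod_{j=1}^2(\theta_j/2\pi)^{1/4}e^{-\theta_j(q_j-z_j)^2/4}.
\]
The map $z\mapsto e_z$ is holomorphic, and
\begin{equation}\label{eq:coh}
\ln\|e_z\|=\frac14\sum_j\theta_j(\im z_j)^2,\qquad
\langle e_z|e_{z'}\rangle=e^{-\sum_j\theta_j(z_j-z_j')^2/8}
\quad\text{for real }z,z'.
\end{equation}
In the model, Alice holds $\alpha\in\R$ and Bob holds $\beta\in\R$. Filters
are replaced by measures on $\R$. For signed measures $\mu,\nu$ against which
$e^{\alpha^2}$ is absolutely integrable, Eve's operator is
\begin{equation}\label{eq:model}
\sigma(\mu,\nu)=\iint e^{z_1^2/2}\proj{e_z}\,\mu(d\alpha)\nu(d\beta),
\qquad z=(\alpha+\beta,\alpha-\beta).
\end{equation}
The integral converges in trace norm, because $z_1^2/2\le\alpha^2+\beta^2$. A
pair $\mu_+,\mu_-$ of positive measures of this kind is \emph{good} if
$\sigma_{ab}=\sigma(\mu_a,\mu_b)$ satisfies~\eqref{eq:good}.

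\begin{lemma}\label{lem:transfer}
Let $0<Q<1/2$ and $0\le t\le Q$, and suppose that
\[
\theta_1\ge\frac{2(Q-t)}{1-2Q},\qquad\theta_2\ge\frac{2t}{1-2Q}.
\]
If the model with parameter $\theta$ has a good pair of measures, then
$\rho_{Q,t}$ has a good pair of filters.
\end{lemma}

The proof is in Appendix~\ref{app:transfer}.

\section{Information vs.\ Correlation}\label{sec:info}

In this section $0<\theta_1<1$, $\theta_2>0$ and $\eps=1-\theta_1$. We
construct a good pair of measures under the condition
\begin{equation}\label{eq:C}
\theta_1x^2(\theta_2+x)>\theta_2(1-x)^2(x-\eps)
\qquad\text{for all }x\in(\eps,1).
\end{equation}

\subsection{A weak signal}

Let $v_0\in(1/2,1)$; it will be fixed in Lemma~\ref{lem:matrix}. Let
$\phi(\alpha)=(\pi v_0)^{-1/2}e^{-\alpha^2/v_0}$. Throughout, $U$ is a bounded
symmetric real random variable, and a prime on a random variable denotes an
independent copy. Define two densities, the \emph{weight} and the
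\emph{signal}:
\[
\mu(\alpha)=\E\,\phi(\alpha-U),\qquad
\dot\mu(\alpha)=\E\,\phi(\alpha-iU).
\]
The signal is real because $U$ is symmetric. We have
$|\dot\mu|\le\phi\,\E e^{U^2/v_0}$ and, by Jensen's inequality,
$\mu\ge\phi\,e^{-\E U^2/v_0}$. Hence $\dot\mu/\mu$ is bounded. Eve's ability
to detect the signal is measured by
\[
J(U)=\sup\big\{|\Tr[M\sigma(\dot\mu,\mu)]| :
 M\text{ Hermitian of finite rank},\ \Tr[M^2\sigma(\mu,\mu)]\le1\big\}.
\]

\begin{lemma}\label{lem:weak}
If $8J(U)^2<e^{-\E U^2/(1-v_0)}$, then $\mu_\pm=\mu\pm\delta\dot\mu$ is a good
pair for all small $\delta>0$.
\end{lemma}

\begin{proof}
Put $p=\Tr\sigma(\mu,\mu)$ and $\ddot p=\Tr\sigma(\dot\mu,\dot\mu)$. A
Gaussian integral and Jensen's inequality give
\[
\ddot p=(1-v_0)^{-1/2}\,\E\,e^{-(U+U')^2/(2(1-v_0))}
\ge e^{-\E U^2/(1-v_0)}>8J(U)^2 .
\]
Take $\delta$ with $\delta|\dot\mu|\le\mu/2$. Then
$\sigma_{\pm\pm}=\bar\sigma\pm\delta\dot\sigma$, where
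\[
\bar\sigma=\sigma(\mu,\mu)+\delta^2\sigma(\dot\mu,\dot\mu)
\ge\tfrac12\sigma(\mu,\mu),\qquad
\dot\sigma=\sigma(\dot\mu,\mu)+\sigma(\mu,\dot\mu).
\]
The reflection $q_2\mapsto-q_2$ exchanges the two terms of $\dot\sigma$ and
fixes $\sigma(\mu,\mu)$. Therefore
$|\Tr M\dot\sigma|\le2J(U)\sqrt{2\Tr M^2\bar\sigma}$ for all finite-rank
Hermitian $M$.

Let $\Pi$ be a finite-rank projector. By the theorem of Fuchs and
Caves~\cite{FC}, its range has an orthonormal basis $(\chi_k)$ such that
\[
\Fid(\Pi\sigma_{++}\Pi,\Pi\sigma_{--}\Pi)
=\sum_k\sqrt{a_k^2-\delta^2b_k^2},\qquad
a_k=\bra{\chi_k}\bar\sigma\ket{\chi_k},\quad
b_k=\bra{\chi_k}\dot\sigma\ket{\chi_k}.
\]
Omit the terms with $a_k=0$, for which also $b_k=0$. The sum is at least
$\Tr\Pi\bar\sigma-\delta^2S$, where $S=\sum_kb_k^2/a_k$. The choice
$M=\sum_k(b_k/a_k)\proj{\chi_k}$ shows that $S\le2J(U)\sqrt{2S}$, so
$S\le8J(U)^2$. Letting $\Pi$ increase to the identity gives
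\[
\Fid(\sigma_{++},\sigma_{--})\ge p+\delta^2\ddot p-8\delta^2J(U)^2>p .
\]
On the other hand, $p_{+-}=p-\delta^2\ddot p$ and
$\sqrt{p_{++}p_{--}}\le p+\delta^2\ddot p$. Their product is at most $p^2$.
\end{proof}

It remains to make $J(U)$ arbitrarily small while $\E U^2$ stays fixed.

\subsection{Bounds on Eve's observables}

To an observable $M$ we attach the entire function
\[
u_M(z)=e^{\sum_j\theta_jz_j^2/2}\,\bra{e_{\bar z}}M\ket{e_z},\qquad z\in\C^2.
\]
The next lemma bounds it at complex points by the second moment of $M$ at
real points.

\begin{lemma}\label{lem:interp}
For every $g\in(0,\infty)^2$ and $z\in\C^2$ there is a random vector
$X=X(g,z)$ in $\R^2$, with $\E X_j^2=(|z_j|^2+2)/g_j$, that has the following
property. Let $W>0$ be continuous on $\R^2$ with $|\ln W(x)|=O(1+|x|^2)$, and
let $M$ be Hermitian of finite rank with $\int W(x)\|Me_x\|^2dx\le1$. Then
$u=u_M$ satisfies
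\begin{equation}\label{eq:interp}
\ln|u(z)|\le\frac14\sum_j\Big[\ln(1+g_j)+\theta_j(1+g_j^2)\,\E X_j^2\Big]
-\frac12\,\E\ln W(X).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:interp}. We use it with the functions
\[
W_{v,U}(x)=\frac{e^{x_1^2/2}}{2\pi v}\,
\E\exp\Big(-\frac{|x-(U+U',\,U-U')|^2}{2v}\Big),\qquad v\ge v_0 .
\]
By Jensen's inequality,
\begin{equation}\label{eq:W}
\frac{x_1^2}2-\frac{|x|^2}{2v}-\frac{2\E U^2}{v}
\le\ln\big(2\pi v\,W_{v,U}(x)\big)\le\frac{x_1^2}2 .
\end{equation}
Let $\mathcal K(v,U)$ be the set of all entire functions $u$ that
satisfy~\eqref{eq:interp} with $W=W_{v,U}$, for every $g$ and $z$. Since
$\Tr[M^2\sigma(\mu,\mu)]=\int W_{v_0,U}(x)\|Me_x\|^2dx$, every $M$ allowed in
the definition of $J(U)$ has $u_M\in\mathcal K(v_0,U)$. For $v\ge1$ the
function $W_{v,U}$ has infinite mass and describes no state, but the set
$\mathcal K(v,U)$ is still defined.

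For $0<v\le1/\eps$ put
\begin{equation}\label{eq:g}
g_1(v)=\sqrt{\frac{1/v-\eps}{\theta_1}},\qquad
g_2(v)=\sqrt{1+\frac1{v\theta_2}},\qquad
\Gamma_v=\diag\big(\theta_1g_1(v),\theta_2g_2(v)\big).
\end{equation}

\begin{lemma}\label{lem:hardy}
{\rm(a)} If $v_0\le v<1/\eps$, then every $u\in\mathcal K(v,U)$ satisfies
$|u(z)|\le C\exp\big(\frac12\sum_j\theta_jg_j(v)|z_j|^2\big)$, where $C$
depends only on $\theta$, $v$ and an upper bound on $\E U^2$.

{\rm(b)} If $v>1/\eps$, then $\mathcal K(v,U)=\{0\}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:W}, the right side of~\eqref{eq:interp} is at most a constant
independent of $g$ and $z$, plus
\[
\frac14\sum_j\ln(1+g_j)
+\frac{\theta_1g_1^2+1/v-\eps}{4g_1}\,(|z_1|^2+2)
+\frac{\theta_2(1+g_2^2)+1/v}{4g_2}\,(|z_2|^2+2).
\]
For (a), take $g_j=g_j(v)$. For (b), fix $g_2$ and let $g_1\to0$; the bound
tends to $-\infty$.
\end{proof}

\subsection{The signal as a functional}

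For $v\ge v_0$ define the real symmetric matrices
\[
\Lambda=\begin{pmatrix}\eps&0\\0&-\theta_2\end{pmatrix},\qquad
\Sigma_v=\begin{pmatrix}v_0&v_0-v\\v_0-v&v_0\end{pmatrix},\qquad
T_v=(I-\Sigma_v\Lambda)^{-1}\Sigma_v .
\]
The inverse exists, because
\[
D_v=\det(I-\Sigma_v\Lambda)
=(1-\eps v_0)(1+\theta_2v_0)+\eps\theta_2(v-v_0)^2>0 .
\]
For $\zeta,y\in\C^2$, with the bilinear dot product, put
\begin{align*}
L_v(\zeta;y)&=D_v^{-1/2}\exp\Big(\zeta\cdot y+\tfrac12y\cdot\Lambda y
+\tfrac12(\zeta+\Lambda y)\cdot T_v(\zeta+\Lambda y)\Big),\\
L_{v,U}(\zeta)&=\E\,L_v(\zeta;y_U),\qquad y_U=(iU+U',\ iU-U').
\end{align*}
For $v$ close to $v_0$, the matrices $\Sigma_v$ and $\Sigma_v^{-1}-\Lambda$
are positive definite, and a Gaussian integral gives
\begin{equation}\label{eq:gauss}
L_v(\zeta;y)=\E\,e^{\zeta\cdot z+z\cdot\Lambda z/2},\qquad
z=y+G,\quad G\sim N(0,\Sigma_v).
\end{equation}
Differentiating in $v$, we obtain
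\begin{equation}\label{eq:heat}
\partial_vL_v=-\partial_{y_1}\partial_{y_2}L_v .
\end{equation}
Both sides are real-analytic in $v$, so~\eqref{eq:heat} holds for all
$v\ge v_0$.

For entire functions $u=\sum_ku_kz^k$ and $L=\sum_kl_k\zeta^k$, where
$k=(k_1,k_2)$ is a multi-index, write $\langle u,L\rangle=\sum_kk!\,u_kl_k$.
Suppose that, for some $\gamma_j>0$ and $0<\lambda<1$,
\begin{equation}\label{eq:growth}
|u(z)|\le C_1e^{\sum_j\gamma_j|z_j|^2/2},\qquad
|L(\zeta)|\le C_2e^{\lambda\sum_j|\zeta_j|^2/(2\gamma_j)} .
\end{equation}
Cauchy's estimates give $|u_k|\le C_1\prod_j(e\gamma_j/k_j)^{k_j/2}$ and
$|l_k|\le C_2\prod_j(e\lambda/(\gamma_jk_j))^{k_j/2}$, where factors with
$k_j=0$ are $1$. By Stirling's bound,
\begin{equation}\label{eq:dom}
k!\,|u_kl_k|\le C_1C_2\prod_je\sqrt{k_j+1}\,\lambda^{k_j/2},
\end{equation}
which is summable. The following lemma, proved in Appendix~\ref{app:matrix},
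is the only place where~\eqref{eq:C} is used.

\begin{lemma}\label{lem:matrix}
If~\eqref{eq:C} holds, there is $v_0\in(1/2,1)$ such that
$\|\Gamma_v^{1/2}T_v\Gamma_v^{1/2}\|<1$ for all $v\in[v_0,1/\eps]$.
\end{lemma}

From now on assume~\eqref{eq:C} and fix this $v_0$. By compactness there are
$\kappa>0$ and $\lambda\in(0,1)$ such that the norm is at most $\lambda^2$ on
the whole interval, even with $\Gamma_v+\kappa I$ in place of $\Gamma_v$. Put
$\gamma_j=\theta_jg_j(v)+\kappa$. Then
$|\zeta\cdot T_v\zeta|\le\lambda^2\sum_j|\zeta_j|^2/\gamma_j$. Absorbing the
terms that are bilinear in $\zeta$ and $y$, we find a constant $C_0\ge1$ with
\begin{equation}\label{eq:Lbound}
|L_v(\zeta;y)|\le C_0\exp\Big(\lambda\sum_j\frac{|\zeta_j|^2}{2\gamma_j}
+C_0|y|^2\Big)\qquad\text{for all }v\in[v_0,1/\eps].
\end{equation}
We enlarge $C_0$ so that, for each fixed $\zeta$, the function $L_v(\zeta;y)$
and its derivatives in $(v,y)$ of order at most two are $O(e^{C_0|y|^2})$,
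uniformly for $v\in[v_0,1/\eps+1]$.

For $v\ge v_0$ with $v\ne1/\eps$, define
\[
\mathcal N(v,U)=\sup\{|\langle u,L_{v,U}\rangle| : u\in\mathcal K(v,U)\}.
\]
If $v<1/\eps$, this is well defined and finite by Lemma~\ref{lem:hardy}(a),
\eqref{eq:Lbound} and~\eqref{eq:dom}. If $v>1/\eps$, it is zero by
Lemma~\ref{lem:hardy}(b).

\begin{lemma}\label{lem:JN}
$J(U)\le\mathcal N(v_0,U)$.
\end{lemma}

\begin{proof}
With $z=(\alpha+\beta,\alpha-\beta)$ we have
\begin{align*}
\Tr[M\sigma(\dot\mu,\mu)]
&=\iint u_M(z)\,e^{z\cdot\Lambda z/2}\dot\mu(\alpha)\mu(\beta)\,d\alpha\,d\beta,\\
L_{v_0,U}(\zeta)
&=\iint e^{\zeta\cdot z}\,e^{z\cdot\Lambda z/2}\dot\mu(\alpha)\mu(\beta)\,d\alpha\,d\beta .
\end{align*}
The second identity follows from~\eqref{eq:gauss} by shifting the contour in
$\alpha$. It shows that the integral of $z^k$ is $k!$ times the $k$th
coefficient of $L_{v_0,U}$. Integrating the series of $u_M$ term by term
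therefore gives $\Tr[M\sigma(\dot\mu,\mu)]=\langle u_M,L_{v_0,U}\rangle$,
which proves the lemma.

To justify the interchange, note that~\eqref{eq:coh} gives
$|u_M(z)|\le\|M\|e^{\sum_j\theta_j|z_j|^2/2}$. By Cauchy's estimates, the sum
of the absolute values of its Taylor terms is
$O(e^{\sum_j(\theta_j+\eta)|z_j|^2/2})$ for every $\eta>0$. Also
$|\dot\mu(\alpha)|\mu(\beta)\le e^{-|z|^2/(2v_0)+O(1+|z|)}$. The resulting
majorant is integrable once $1+\eta<1/v_0$.
\end{proof}

\subsection{Hiding the signal, one scale at a time}

Adding a long sum of random signs to $U$ imitates a small increase of $v$.

\begin{lemma}\label{lem:step}
Let $v_0\le v<1/\eps$ and $0<\tau\le1/(16C_0)$, with $v+\tau\ne1/\eps$. Let
$Z_n$ be $\sqrt{\tau/(2n)}$ times a sum of $n$ independent uniform signs,
independent of $U$. Then
\[
\limsup_{n\to\infty}\mathcal N(v,U+Z_n)\le\mathcal N(v+\tau,U).
\]
\end{lemma}

\begin{proof}
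Let $B_s$ be a centered normal variable of variance $s/2$, independent of
$U$. By the central limit theorem, $Z_n\to B_\tau$ in distribution.

\emph{The signals converge.}
We have $\E e^{aZ_n}\le e^{\tau a^2/4}$ for real $a$. Averaging this over a
centered normal $a$ of variance $16C_0$ gives
$\E e^{8C_0Z_n^2}\le(1-8C_0\tau)^{-1/2}\le\sqrt2$. The same bound holds for
$B_s$ with $s\le\tau$. Since $U$ is bounded,
$|y_{U+Z_n}|^2\le4(Z_n^2+Z_n'^2)+O(1)$. Hence the variables
$\exp(C_0|y_{U+Z_n}|^2)$ are bounded in $L^2$, uniformly in $n$.
By~\eqref{eq:Lbound}, the functions $L_{v,U+Z_n}$ satisfy the second bound
in~\eqref{eq:growth} with one constant $C_2$. By uniform integrability, they
converge pointwise to $\E L_v(\zeta;y_{U+B_\tau})$.

This limit is $L_{v+\tau,U}(\zeta)$. Indeed, Gaussian integration by parts
shows that the derivative of $s\mapsto\E L_{v+\tau-s}(\zeta;y_{U+B_s})$ on
$(0,\tau)$ is the expectation of
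\[
\Big(-\partial_v-\tfrac14(\partial_{y_1}+\partial_{y_2})^2
+\tfrac14(\partial_{y_1}-\partial_{y_2})^2\Big)L
=-(\partial_v+\partial_{y_1}\partial_{y_2})L=0 .
\]
Here we used~\eqref{eq:heat}; the choice of $C_0$ and $\tau$ justifies the
differentiation. The functions $L_{v,U+Z_n}$ are locally uniformly bounded, so
their Taylor coefficients converge to those of $L_{v+\tau,U}$.

\emph{Eve's functions converge.}
Take any $u_n\in\mathcal K(v,U+Z_n)$. As
$\E(U+Z_n)^2=\E U^2+\tau/2$, Lemma~\ref{lem:hardy}(a) gives the first bound
in~\eqref{eq:growth} with one constant $C_1$. By Montel's theorem, every
subsequence of $(u_n)$ has a further subsequence that converges locally
uniformly to some entire $u$. The central limit theorem gives
$W_{v,U+Z_n}\to W_{v+\tau,U}$ pointwise. By~\eqref{eq:W} and dominated
convergence,
\[
\E\ln W_{v,U+Z_n}(X)\to\E\ln W_{v+\tau,U}(X)
\]
for every $X=X(g,z)$. So~\eqref{eq:interp} passes to the limit, and
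$u\in\mathcal K(v+\tau,U)$.

Along this subsequence, \eqref{eq:dom} and dominated convergence give
$\langle u_n,L_{v,U+Z_n}\rangle\to\langle u,L_{v+\tau,U}\rangle$. The lemma
follows by choosing $u_n$ within $1/n$ of the supremum.
\end{proof}

\begin{proposition}\label{prop:model}
If~\eqref{eq:C} holds, the model with parameter $\theta$ has a good pair of
measures.
\end{proposition}

\begin{proof}
Choose $\tau\le1/(16C_0)$ and $k\ge1$ such that the points $v_j=v_0+j\tau$
satisfy $v_{k-1}<1/\eps<v_k$. Let $\eta>0$. Start with $U_k=0$, for which
$\mathcal N(v_k,U_k)=0$. For $j=k-1,\dots,0$ in turn, use
Lemma~\ref{lem:step} to choose $U_j=U_{j+1}+Z_{n_j}$, with fresh signs, such
that
\[
\mathcal N(v_j,U_j)\le\mathcal N(v_{j+1},U_{j+1})+\eta/k .
\]
By Lemma~\ref{lem:JN}, $J(U_0)\le\eta$. But $\E U_0^2=k\tau/2$ does not depend
on $\eta$. For small $\eta$, Lemma~\ref{lem:weak} applies.
\end{proof}

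\section{Completing the Security Proof}\label{sec:complete}

\subsection{The existence of good filters}

\begin{proposition}\label{prop:filters}
The state $\rho_{Q,t}$ has a good pair of filters if $Q=Q_0$ and
$0\le t\le Q_0$, and also if $0<Q<1/4$ and $t=0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:transfer} and Proposition~\ref{prop:model}, it is enough to
find a $\theta$ that is allowed in that lemma and satisfies~\eqref{eq:C}. Let
$x\in(\eps,1)$ and $y=x-\eps$. Since $1-x<\theta_1$, condition~\eqref{eq:C}
follows from $x^2(\theta_2+x)\ge\theta_2y(1-x)$, that is, from
\begin{equation}\label{eq:suff}
x^3+\theta_2\,x(x+y)\ge\theta_2y .
\end{equation}

For $Q=Q_0$, the two lower bounds in Lemma~\ref{lem:transfer} add up to
$2Q_0/(1-2Q_0)=123/127$, which is less than $31/32$. So we can take positive
$\theta_1,\theta_2$ with $\theta_1+\theta_2=1-\Delta$, where $\Delta=1/32$.
Then $x=\Delta+\theta_2+y$. The inequality of arithmetic and geometric means
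gives
\[
x^3\ge27\Delta\theta_2y,\qquad
x(x+y)\ge(\Delta+y)(\Delta+2y)\ge5\Delta y .
\]
The left side of~\eqref{eq:suff} is thus at least
$32\Delta\theta_2y=\theta_2y$.

For $t=0$ and $Q<1/4$, take $\theta_1=2Q/(1-2Q)<1$ and $\theta_2=\eps^2$. Then
$x^3\ge\theta_2y$, which gives~\eqref{eq:suff}.
\end{proof}

\subsection{From a good pair to an entropy gap}

Apply a rule to one block, as in step II.2. Let $K$ and $K'$ be the bits of
Alice and Bob, let $S$ be their two announcements, and let $E$ be the
purifying system. The following is the repetition argument
of~\cite{Maurer,TLR}.

\begin{lemma}\label{lem:repeat}
If $0<Q<1/2$ and $\rho_{Q,t}$ has a good pair of filters, then some rule
satisfies $H(K|ES)>H(K|K'S)$ on $\rho_{Q,t}$.
\end{lemma}

\begin{proof}
Let $G_0=(F_+\otimes F_-)^{\otimes k}$ and $G_1=(F_-\otimes F_+)^{\otimes k}$.
Their coefficient functions, multiplied by one small constant, form a rule.
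Put $a=p_{++}p_{--}$, $b=p_{+-}^2>0$ and
$\varphi=\Fid(\sigma_{++},\sigma_{--})^2/a\le1$. Then~\eqref{eq:good} says
that $b/a<\varphi^2$.

Rejected blocks contribute nothing to either entropy, so we condition on both
parties accepting. The events $(K,K')=(0,0)$ and $(1,1)$ each have weight
$a^k$, and the other two each have weight $b^k$. Hence
$P[K\ne K']\le\min\{1/2,(b/a)^k\}$ and $H(K|K')=O(k(b/a)^k)$.

Given $K=K'$, the bit is uniform and Eve's two normalized states have
fidelity $\varphi^k$. By the Fuchs--van de Graaf inequality~\cite{FvdG}, she
guesses it with probability at most
$\frac12(1+\sqrt{1-\varphi^{2k}})\le1-\varphi^{2k}/4$. Conditional entropy is
at least $-\log_2$ of the guessing probability, so
\[
H(K|E)\ge H(K|E,K\oplus K')\ge\varphi^{2k}/8 .
\]
This exceeds $H(K|K')$ for large $k$.
\end{proof}

\subsection{An exponentially small bound for collective attacks}

We use three standard facts about the smooth min-entropy~\cite{TCR,Tom}.
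\begin{enumerate}
\item[(i)] For $m$ independent copies of a bit $K$ with quantum side
information $E$, and $m\ge\frac85\log_2(2/\epsilon^2)$,
\[
H_{\min}^\epsilon(K^m|E^m)\ge mH(K|E)-8\sqrt{m\log_2(2/\epsilon^2)} .
\]
\item[(ii)] Giving Eve $k$ more classical bits lowers $H^\epsilon_{\min}$ by at
most $k$. Appending an independent classical string, and giving Eve its side
information, does not lower it.
\item[(iii)] Hashing a string to $k$ bits with a public uniformly random
binary matrix gives a state within trace distance
$2\epsilon+2^{-(H^\epsilon_{\min}-k)/2}$ of one in which the output is uniform
and independent of Eve. This also holds for subnormalized states.
\end{enumerate}

The rule of Lemma~\ref{lem:repeat} depends on the unknown $t$, and this is why
the protocol has a list of rules. Bob can correct his errors under all of
them, whatever $t$ is. For secrecy it is enough that one of them works.

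\begin{lemma}\label{lem:collective}
The rules, the $r_i$ and $R>0$ can be chosen so that the protocol, stopped
after the first hash, has error $O(e^{-\beta_1N})$ for some $\beta_1>0$,
uniformly over all collective attacks and all $p_a\le Q_0$.
\end{lemma}

\begin{proof}
For each $t\in[0,Q_0]$, Proposition~\ref{prop:filters} and
Lemma~\ref{lem:repeat} give a rule with an entropy gap at $\rho_{Q_0,t}$. For a
fixed rule, the entropies are continuous in $(Q,t)$, and $H(K|K'S)$ does not
depend on $t$. By compactness there are finitely many rules and numbers
$\gamma>0$ and $0<\eta<0.1$ with the following property. Let $h_i$ be
$H(K|K'S)$ for rule $i$ at $Q_0$. Then for every $\rho_{Q',t'}$ with
$|Q'-Q_0|\le\eta$, some rule $i$ has
\begin{equation}\label{eq:gap}
H(K|ES)\ge h_i+3\gamma .
\end{equation}
Let $w_i=-\log_2P_{Q_0}(K|K',S)$ for rule $i$. The set of possible values of
$(K,K',S)$ is the same for all $Q'\in(0,1/2)$, so $w_i$ is bounded. We
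decrease $\eta$ so that its mean is at most $h_i+\gamma/4$ for all $i$
whenever $|Q'-Q_0|\le\eta$. Put $r_i=h_i+\gamma$ and
$R=\gamma/(8\sum_in_i)$.

Consider a collective attack. By Hoeffding's inequality, $|\hat Q-Q|>\eta$ has
probability at most $2e^{-N\eta^2/2}$. Condition on any other test data that
pass. By Lemma~\ref{lem:twirl}, we may assume that the remaining pairs are
independent copies of some $\rho_{Q',t'}$ with $|Q'-Q_0|\le\eta$, purified by
Eve. Below, $N$ is large and all constants are independent of the attack.

\emph{Reliability.} For each $i$, Bob lists the candidates for Alice's string
for which the sum of $w_i$ over the $m$ blocks is at most $m(h_i+\gamma/2)$.
There are at most $2^{m(h_i+\gamma/2)}$ of them. He picks the first one with
the announced parities, if there is one. Alice's string is missing from the
list with probability $e^{-\Omega(m)}$, by Hoeffding's inequality. Another
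listed string has the same parities with probability at most
$2^{-m\gamma/2}$.

\emph{Secrecy.} Take $i$ as in~\eqref{eq:gap}, and $\epsilon=2^{-\beta'm}$ with
a small constant $\beta'>0$. By (i), Alice's $i$th string has smooth
min-entropy at least $m(h_i+5\gamma/2)$ before its parities are announced. By
(ii), at least $m\gamma$ remains afterwards. The other strings and their
announcements come from independent pairs, so by (ii) the concatenation also
has smooth min-entropy at least $m\gamma$. Since $2\ell\le m\gamma/2$, fact
(iii) bounds the distance of Alice's hash from a secret uniform string by
$2\epsilon+2^{-m\gamma/4}$.

The error is at most the sum of these contributions.
\end{proof}

\subsection{Proofs of the main results}

We use the post-selection theorem~\cite{CKR} in the following form. Let
$\mathcal D$ be a difference of two channels on $2N$ qubit pairs. Suppose that
for each permutation $\pi$ of the pairs there is a channel $\mathcal C_\pi$
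with $\mathcal D\circ\pi=\mathcal C_\pi\circ\mathcal D$. Let $\Theta$ purify the
Haar average $\int\proj\psi^{\otimes2N}d\psi$ over unit vectors
$\psi\in\C^4\otimes\C^4$, using an extra system $V$ of dimension
$D=\binom{2N+15}{15}$. Then
\[
\|\mathcal D\|_\diamond\le D\,\|(\mathcal D\otimes\mathrm{id})(\Theta)\|_1 .
\]
As in~\cite{CKR}, we pay for $V$ by shortening the key. This is the purpose of
the second hash.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the parameters of Lemma~\ref{lem:collective}, and let $d_1$ be its error
bound. Let $\mathcal D$ be the protocol minus its ideal version, which
replaces the keys by a common uniform string when the test is passed. Both
maps output the transcript. The public random permutation of step I.2 gives
the required symmetry, with $\mathcal C_\pi$ relabeling the announced
permutation.

Run the protocol on $\Theta$ up to the first hash, and call the resulting
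state $\omega$. Without $V$, it is a mixture of outputs of collective attacks,
so it is within $d_1$ of its ideal version. By Uhlmann's theorem and the
Fuchs--van de Graaf inequalities, that ideal state has an extension
$\omega'$ to $V$ within $\sqrt{2d_1}$ of $\omega$. We may dephase the keys and
the test result in $\omega'$, as this does not increase the distance.

Restrict $\omega'$ to the event $\pass$. There the two keys are equal. The
general inequality $\omega'_{K_AEV}\le D\,\omega'_{K_AE}\otimes I_V$ gives
\[
\omega'_{K_AEV}\le D^2\,2^{-2\ell}\,I_{K_A}\otimes\omega'_E\otimes\frac{I_V}{D},
\]
so $H_{\min}(K_A|EV)\ge2\ell-2\log_2D$. By (iii), the second hash turns
$\omega'$ into a state with error at most $D2^{-\ell/2}$. On $\omega$ the error
is therefore at most $2\sqrt{2d_1}+D2^{-\ell/2}$, with $V$ given to Eve. The
post-selection theorem now gives, for every joint attack,
\[
d\le D\big(2\sqrt{2d_1}+D2^{-\ell/2}\big).
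\]
This is exponentially small, because $D$ is polynomial in $N$.

For the second inequality in~\eqref{eq:main}, assume $P[\pass]>0$ and put
$x=d/P[\pass]$. By the continuity bound for conditional
entropy~\cite{Winter}, the entropy of Alice's key, given the transcript, Eve's
outcome and the event $\pass$, is at least
$\ell-x\ell-(1+x)h\big(\frac{x}{1+x}\big)$. Using $h(y)\le2\sqrt{y(1-y)}$, we
obtain
\[
\E[I_{Eve}\mathbf 1_{\pass}]\le\ell d+2\sqrt d .
\]
Markov's inequality gives the claim, as in~\cite{BBBMR}, after we adjust $A$
and $\beta$.

Finally, on a memoryless channel $\hat Q$ is an average of $N$ independent
variables with values in $\{0,2\}$ and mean $Q$. Hoeffding's inequality gives
the bound on the probability of aborting.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:special}]
Proposition~\ref{prop:filters} and Lemma~\ref{lem:repeat} give a rule with an
entropy gap at $\rho_{Q,0}$. Apply the reliability and secrecy arguments of
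Lemma~\ref{lem:collective} to this one rule and this one state, with $Q$ in
place of $Q_0$. The second hash is covered by (iii).
\end{proof}

\section{Summary}

With ideal qubit devices, undisclosed bases and two-way classical processing,
BB84 is secure against joint attacks at every allowed error rate up to
$24.6\%$. Its threshold in this setting therefore lies between $24.6\%$ and
$25\%$. The proof combines a coherent-state limit, an interpolation bound on
Eve's observables, and a cut-off on many scales.

Our argument does not reach $25\%$ for all attacks. Condition~\eqref{eq:C}
fails, for instance, at $\theta=(0.96,0.03)$ and $x=0.06$. This corresponds to
$Q\approx24.87\%$ and a small positive $t$. We do not know whether such states
give a key. It also remains open to find explicit block lengths and rates
above $20\%$.

\appendix
\section{Three Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

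Put $c=1-2Q$, $\theta_1^0=2(Q-t)/c$ and $\theta_2^0=2t/c$.

\emph{Finite supports.} Restrict $\mu_\pm$ to a large interval and round
toward zero to a fine grid. By dominated convergence, the
operators~\eqref{eq:model} change by arbitrarily little in trace norm. The
inequality~\eqref{eq:good} is strict, so we may assume that $\mu_\pm$ have
finite support. For finite families of vectors,
\[
\Fid\Big(\sum_i\proj{x_i},\sum_j\proj{y_j}\Big)
=\big\|(\langle x_i|y_j\rangle)_{ij}\big\|_1 .
\]
Hence both sides of~\eqref{eq:good} are continuous functions of a Gram matrix.

By~\eqref{eq:coh}, the vectors for $\theta$ have the same Gram matrix as the
tensor products of those for $\theta^0$ and those for $\theta-\theta^0$. Here a
mode with parameter $0$ is a constant unit vector. Discarding the second
factor preserves the traces and does not decrease the fidelity. So the pair is
also good for $\theta^0$.

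\emph{The filters.} Let $\xi=\sqrt{(1-Q)/(2cn)}$ and $\tau=n^{-1/4}$. For
$\alpha$ in the supports put
\[
\ket{\psi_\alpha}=\ket0+\xi\alpha\ket1,\qquad
K_\alpha=\proj{\psi_\alpha}+\tau\proj1 .
\]
With $b=|\xi\alpha|$, and with $\pm$ the sign of $\alpha$,
\[
K_\alpha=(1-b)P_0+(\tau+b^2-b)P_1+2bP_\pm .
\]
For large $n$ the coefficients are nonnegative, so $K_\alpha^{\otimes n}$ is a
filter. Let $\rho=\rho_{Q,t}$ and $Z=\Tr[\rho(K_0\otimes K_0)]$, and define
\[
F_\pm=Z^{-n/2}\sum_\alpha\mu_\pm(\{\alpha\})\,
e^{(1-Q/c)\alpha^2/2}\,K_\alpha^{\otimes n}.
\]

\emph{The limit.} Let $A_\alpha$ be the matrix with columns
$\ket{\psi_\alpha}$ and $\sqrt\tau\ket1$. The matrix
$\Xi_{\alpha\beta}=\sqrt\rho\,(A_\alpha\otimes A_\beta)$, viewed as a vector,
purifies $\sigma_\rho(K_\alpha,K_\beta)$. We have
\begin{gather*}
\langle\Xi_{\alpha\beta}|\Xi_{\alpha'\beta'}\rangle
=\Tr\big[\rho\,(A_{\alpha'}A_\alpha^\top\otimes A_{\beta'}A_\beta^\top)\big],\\
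A_{\alpha'}A_\alpha^\top
=K_0+\xi\big(\alpha'\ket1\bra0+\alpha\ket0\bra1\big)+\xi^2\alpha\alpha'P_1 .
\end{gather*}
Terms of odd order in $\xi$ vanish, because $\rho$ commutes with
$\mathsf Z\otimes\mathsf Z$. The entries of $\rho$ that we need are
\[
\rho_{00,00}=\tfrac{1-Q}2,\quad\rho_{01,01}=\rho_{10,10}=\tfrac Q2,\quad
\rho_{00,11}=\tfrac{1-3Q+2t}2,\quad\rho_{01,10}=\tfrac{Q-2t}2 .
\]
Since $\tau\to0$ and $Z\to(1-Q)/2$, the inner product is
$Z(1+B/n+o(1/n))$, where
\[
B=\frac{Q(\alpha\alpha'+\beta\beta')+(1-3Q+2t)(\alpha\beta+\alpha'\beta')
+(Q-2t)(\alpha\beta'+\alpha'\beta)}{2c}.
\]
Put $k(\alpha,\beta)=\frac Q{2c}(\alpha^2+\beta^2)+\alpha\beta$. Expanding the
squares shows that
\[
B=\tfrac12k(\alpha,\beta)+\tfrac12k(\alpha',\beta')
-\tfrac18\sum_j\theta_j^0(z_j-z_j')^2,
\]
where $z=(\alpha+\beta,\alpha-\beta)$ and likewise for $z'$. Moreover
$k(\alpha,\beta)+\frac12(1-Q/c)(\alpha^2+\beta^2)=z_1^2/2$. Hence the Gram
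matrix of the vectors
\[
Z^{-n/2}e^{(1-Q/c)(\alpha^2+\beta^2)/4}\,\Xi_{\alpha\beta}^{\otimes n}
\]
converges to that of the vectors $e^{z_1^2/4}e_z$ for $\theta^0$. For large
$n$, their mixtures with weights $\mu_a\otimes\mu_b$ therefore
satisfy~\eqref{eq:good}. The operators $\sigma_\rho(F_a,F_b)$ are partial
traces of these mixtures, so they satisfy it too. \qed

\subsection{Proof of Lemma~\ref{lem:interp}}\label{app:interp}

Let $s$ be a real random variable with density $1/\cosh(\pi s)$. Hirschman's
inequality~\cite{Hirschman,Stein} states the following. If $f$ is continuous
on the strip $0\le\operatorname{Re}\xi\le1$ and holomorphic inside, and
$\ln|f(\xi)|\le Ce^{a|\im\xi|}$ for some $a<\pi$, then
\begin{equation}\label{eq:hirsch}
2\ln|f(1/2)|\le\E\ln|f(is)|+\E\ln|f(1+is)| .
\end{equation}

\emph{A family of curves.} For $g>0$ choose $\omega$ with $\cos\omega=g$. We
take $\omega\in[0,\pi/2)$ if $g\le1$, and $\omega$ purely imaginary if $g>1$.
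For $w=x+iy\in\C$ put
\[
\Upsilon_g(w,\xi)=x\,\frac{\cos(\omega(1-\xi))}{\cos(\omega/2)}
+iy\,\frac{\sin(\omega(1-\xi))}{\sin(\omega/2)} ,
\]
reading the quotients as limits when $\omega=0$. Then $\Upsilon_g(w,1/2)=w$,
and
\begin{align*}
\Upsilon_g(w,1+is)
&=x\,\frac{\cosh\omega s}{\cos(\omega/2)}+y\,\frac{\sinh\omega s}{\sin(\omega/2)}
\ \in\R,\\
\im\Upsilon_g(w,is)
&=\sin\omega\,\Big(x\,\frac{\sinh\omega s}{\cos(\omega/2)}
+y\,\frac{\cosh\omega s}{\sin(\omega/2)}\Big).
\end{align*}
The classical integral $\E\cosh(2\omega s)=1/\cos\omega$ gives
$\E\cosh^2\omega s=\frac{1+g}{2g}$ and $\E\sinh^2\omega s=\frac{1-g}{2g}$.
Terms odd in $s$ have mean zero. Therefore
\begin{equation}\label{eq:moments}
\E\,\Upsilon_g(w,1+is)^2=\frac{x^2+y^2}g,\qquad
\E\,(\im\Upsilon_g(w,is))^2=\frac{(1-g)^2x^2+(1+g)^2y^2}g .
\end{equation}
The squares of the coefficients of $x$ and $y$ in $\Upsilon_g(w,1+is)$ add up
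to at least $1/\cos^2(\omega/2)=2/(1+g)$. For real $\omega$ this follows from
$\cosh\ge1$. For imaginary $\omega$ it follows from $\cos^2+\sin^2=1$ and
$\sinh^2\le\cosh^2$.

For $g\in(0,\infty)^2$ and $w\in\C^2$, define $\Upsilon_g(w,\xi)$
coordinatewise. Let $G\in\C^2$ have independent standard normal real and
imaginary parts, independent of $s$, and put
\[
X(g,z)=\Upsilon_g(z+G,\,1+is).
\]
By~\eqref{eq:moments}, $\E X_j^2=(|z_j|^2+2)/g_j$. Given $s$, the coordinates
of $X$ are independent normal variables with variances at least
$2/(1+g_j)$. Hence $X$ has a density bounded by $\prod_j\sqrt{1+g_j}$. Jensen's
inequality and the hypothesis on $M$ give
\begin{equation}\label{eq:jensen}
\E\ln\big(W(X)\|Me_X\|^2\big)\le\tfrac12\sum_j\ln(1+g_j).
\end{equation}

\emph{Interpolation.} Let $|M|^\xi$ be the complex power of $|M|$ on its
range, and zero on its kernel. Put $\Omega(w)=\||M|^{1/2}e_w\|$. For a unit
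vector $\chi$, let $f(\xi)=\bra\chi|M|^\xi\ket{e_{\Upsilon_g(w,\xi)}}$. The
growth condition of~\eqref{eq:hirsch} holds by~\eqref{eq:coh}, since
$2\operatorname{Re}\omega<\pi$ in both coordinates. Taking the supremum over
$\chi$ gives
\[
2\ln\Omega(w)\le\E\ln\|e_{\Upsilon_g(w,is)}\|
+\E\ln\|Me_{\Upsilon_g(w,1+is)}\| .
\]
The function $\ln\Omega$ is subharmonic in each coordinate, being the
logarithm of the norm of a holomorphic map. The law of each $G_j$ is
rotation invariant, so $\ln\Omega(z)\le\E\ln\Omega(z+G)$. Write
$z_j=x_j+iy_j$. By~\eqref{eq:coh}, \eqref{eq:moments} and~\eqref{eq:jensen},
\begin{align*}
2\ln\Omega(z)\le{}&\sum_j\frac{\theta_j}{4g_j}
\Big[(1-g_j)^2(x_j^2+1)+(1+g_j)^2(y_j^2+1)\Big]\\
&+\frac14\sum_j\ln(1+g_j)-\frac12\E\ln W(X).
\end{align*}
All the logarithms averaged here have integrable positive parts, so the
expectations are defined and may be interchanged.

The same bound holds for $\bar z$, because $X(g,\bar z)$ and $X(g,z)$ have the
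same law: replace $(s,G)$ by $(-s,\bar G)$. Since $M$ is Hermitian,
$|\bra{e_{\bar z}}M\ket{e_z}|\le\Omega(\bar z)\Omega(z)$. To bound
$\ln|u_M(z)|$ it remains to add $\frac12\sum_j\theta_j(x_j^2-y_j^2)$. This
turns the square bracket into $(1+g_j^2)(|z_j|^2+2)$ and
gives~\eqref{eq:interp}. \qed

\subsection{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}

Let $v\in[1/2,1/\eps]$ and write $g_j=g_j(v)$. Then $g_2>1$, and
\begin{equation}\label{eq:Cg}
g_2>(v-1)g_1 .
\end{equation}
For $1<v<1/\eps$ this is~\eqref{eq:C} with $x=1/v$. For the other values of
$v$ the right side is not positive.

Write $\Lambda\pm\Gamma_v=\diag(a_\pm,b_\pm)$, so that
$a_\pm=\eps\pm\theta_1g_1$ and $b_\pm=\theta_2(\pm g_2-1)$.
By~\eqref{eq:g},
\begin{gather*}
v(1\pm g_1)a_\pm=1\pm vg_1,\qquad v(1\pm g_2)b_\pm=1,\\
1-a_\pm=\theta_1(1\mp g_1),\qquad v-1=v\theta_1(1-g_1^2).
\end{gather*}
Define
\[
q_\pm(v,w)=(1-wa_\pm)(1-wb_\pm)-(v-w)^2a_\pm b_\pm .
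\]
Since $I\mp T_v\Gamma_v=(I-\Sigma_v\Lambda)^{-1}
(I-\Sigma_v(\Lambda\pm\Gamma_v))$, we have
\begin{equation}\label{eq:det}
\det\big(I\mp\Gamma_v^{1/2}T_v\Gamma_v^{1/2}\big)=q_\pm(v,v_0)/D_v .
\end{equation}
The four identities give
\begin{align*}
q_\pm(v,1)
&=\theta_1(1\mp g_1)\,b_\pm\big[v(1\pm g_2)-1-(v-1)(1\pm vg_1)\big]\\
&=\theta_1(1\mp g_1)\,\frac{g_2-(v-1)g_1}{g_2\pm1}.
\end{align*}
By~\eqref{eq:Cg}, $q_-(v,1)>0$ on the compact interval $[1/2,1/\eps]$. Choose
$v_0\in(1/2,1)$ so close to $1$ that $q_-(v,v_0)>0$ on this interval.

The function $q_+(v,w)$ is affine in $w$, with slope $2va_+b_+-a_+-b_+$. The
slope is negative, because $a_+,b_+>0$ and $vb_+=1/(1+g_2)<1/2$. If $v\ge1$,
then $g_1\le1$, so $q_+(v,v_0)>q_+(v,1)\ge0$. If $v_0\le v<1$, then
$va_+=(1+vg_1)/(1+g_1)<1$, so
\[
q_+(v,v_0)\ge q_+(v,v)=(1-va_+)(1-vb_+)>0 .
\]

By~\eqref{eq:det}, the real symmetric matrix
$\Gamma_v^{1/2}T_v\Gamma_v^{1/2}$ has neither $1$ nor $-1$ as an eigenvalue
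for $v\in[v_0,1/\eps]$. At $v=v_0$ it is diagonal, with entries
$v_0\theta_jg_j/(1-v_0\Lambda_{jj})$. These lie in $(0,1)$, because
$v_0a_+<1$ and $v_0b_+<1$. By continuity, the eigenvalues stay in $(-1,1)$ on
the whole interval. \qed

\end{document}
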